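\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\disp}{disp}

\title{Minimal spherical cap dispersion: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimal spherical cap dispersion $\disp_{\cC}(n,d)$ measures the largest cap left empty by $n$ optimally placed points on $\Sp^d$. Litvak, Sonnleitner and Szczepanski showed that, for fixed $d\ge2$, the product $n\cdot\disp_{\cC}(n,d)$ converges to the covering density of $\R^d$ by equal balls. We give a short proof from the definitions, in which random rotations of a single cap replace the usual dissection of the sphere. We also give a separate elementary proof of their bound $n\cdot\disp_{\cC}(n,d)\le Cd\ln\ln(2n/d)$ for $d\ge 2$ and $n\ge2d$, with an explicit constant.
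\end{abstract}

\section{Introduction and results}

Let $\Sp^d\subset\R^{d+1}$ be the unit sphere, with geodesic distance $\varrho$ and normalized surface measure $\sigma$. Write $B(x,\varphi)$ for the closed cap with center $x$ and geodesic radius $\varphi$, $V(\varphi)$ for its measure, and $\cC$ for the family of all caps. The minimal spherical cap dispersion is
\[
\disp_{\cC}(n,d):=\inf_{P\subset\Sp^d,\ |P|=n}\ \sup\{\sigma(C)\colon C\in\cC,\ C\cap P=\emptyset\}.
\]
For large $n$ it is governed by the Euclidean covering density
\begin{equation}\label{eq:theta}
\vartheta_d:=\inf_{\mathcal B}\lim_{R\to\infty}\sum_{B\in\mathcal B}\frac{\vol_d(B\cap B^d(0,R))}{\vol_d(B^d(0,R))}\in[1,\infty).
\end{equation}
Here $B^d(0,R)$ is the centered Euclidean ball of radius $R$, and $\mathcal B$ runs over the coverings of $\R^d$ by unit balls for which the limit, called the density of $\mathcal B$, exists. Our main purpose is to give a simple proof of the following theorem of Litvak, Sonnleitner and Szczepanski \cite[Theorem~1.3]{LSS}.

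\begin{theorem}\label{thm:limit}
For every $d\ge2$,
\[
\lim_{n\to\infty}n\cdot\disp_{\cC}(n,d)=\vartheta_d.
\]
\end{theorem}

In \cite{LSS} this is derived from Schneider's asymptotic formula \cite{Sch81} for approximation by inscribed polytopes. For the ball that formula is equivalent to the theorem, so the work lies in its proof. The standard argument (see \cite{Sch81,Gru93}) has two stages. First one finds the asymptotic covering number of an arbitrary Jordan measurable set in $\R^d$, a result going back to Kershner \cite{Ker39} and Hlawka \cite{Hla49}. Then one cuts the surface into almost flat Jordan measurable pieces and controls the balls near the cuts. For recent work on covering numbers of more general sets and manifolds, see \cite{ARVW,CC26}.

We need neither stage. The following lemma shows that it is enough to cover one cap economically, although small caps do not tile the sphere. A \emph{$\varphi$-net} is a set $P\subset\Sp^d$ such that the caps $B(p,\varphi)$, $p\in P$, cover $\Sp^d$. We denote the least cardinality of a $\varphi$-net by $N(\varphi)$.

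\begin{lemma}\label{lem:onecap}
Let $d\ge 2$ and $0<\varphi<\alpha\le\pi$. If a cap of radius $\alpha$ in $\Sp^d$ can be covered by $k$ caps of radius $\varphi$, then
\[
N(\varphi)\le\frac{k}{V(\alpha-\varphi)}.
\]
\end{lemma}

To prove it, we lay down randomly rotated copies of the covered cap, discard every small cap that lies inside an earlier large one, and sum a geometric series. Assigning a point to the first random ball that contains it is a known device: it underlies Matheron's dead leaves model \cite{Mat68} and the random partitions of Calinescu, Karloff and Rabani \cite{CKR}. We are not aware of an earlier use for Theorem~\ref{thm:limit}. The lemma gives the upper estimate in the theorem. The lower estimate comes from averaging and projecting, as is customary when spherical and Euclidean packings are compared (see, e.g., \cite{CZ14}).

We also reprove the non-asymptotic upper bound \cite[Theorem~1.7]{LSS}, which is stated there with an unspecified absolute constant.

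\begin{theorem}\label{thm:lnln}
For every $d\ge2$ and $n\ge2d$,
\[
n\cdot\disp_{\cC}(n,d)\le 2e\,d\Big(\ln\ln\frac{2n}{d}+6\Big)\le108\,d\ln\ln\frac{2n}{d}.
\]
\end{theorem}

The proof in \cite{LSS} combines a covering theorem of B\"or\"oczky and Wintsche \cite[Corollary~1.2]{BW03} with estimates for the inradius of polytopes with few vertices. Ours uses neither. Following Rogers \cite{Rog63}, we choose random points and repair the gaps. Following Dumer \cite{Dum07}, we test the random points on a coarse net whose caps are covered jointly by several random caps; a related scheme for combinatorial $\eps$-nets appears in \cite{KZ20}. The simplification lies in the test, which only asks whether a convex hull contains the origin. The failure probability is bounded by a crude substitute for Wendel's formula \cite{Wen62}, obtained from a union bound of the kind used by Clarkson and Shor \cite{CS89}.

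Section~\ref{sec:prelim} collects elementary facts about caps. Lemma~\ref{lem:onecap} and Theorem~\ref{thm:limit} are proved in Section~\ref{sec:limit}, and Theorem~\ref{thm:lnln} in Section~\ref{sec:lnln}. These two sections are independent of each other. The non-asymptotic lower bound of \cite{LSS} and its results on intersections of caps are not treated here.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $u=(0,\dots,0,1)$ is the north pole of $\Sp^d$, and $\kappa_d$ is the volume of the unit ball of $\R^d$.

\subsection{Volume bounds}

For small $s>0$ let $U(s)$ be the part of the upper hemisphere lying above the cube $[-s,s]^d$. The cap $B(u,s)$ lies above $B^d(0,\sin s)$. The area element above $x\in\R^d$ is $(1-|x|^2)^{-1/2}\,dx$, and this factor tends to $1$ as $x\to0$. Hence, for fixed $t>0$,
\begin{equation}\label{eq:small}
\lim_{\varphi\to0}\frac{V(t\varphi)}{V(\varphi)}=t^d
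\qquad\text{and}\qquad
\lim_{\varphi\to0}\frac{\sigma(U(t\varphi))}{V(\varphi)}=\frac{(2t)^d}{\kappa_d}.
\end{equation}

The next lemma is needed only for Theorem~\ref{thm:lnln}. Part (i) is standard, and the proof of (ii) uses Craig's polar form of the Gaussian tail \cite{Cra91}.

\begin{lemma}\label{lem:volume}
Let $0<\varphi\le\psi<\pi/2$. Then
\begin{enumerate}
\item[(i)] $V(\psi)\le(\psi/\varphi)^d\,V(\varphi)$;
\item[(ii)] $2V(\psi)\le(2V(\varphi))^{a}$, where $a=\tan^2\varphi/\tan^2\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measure $V(\varphi)$ is proportional to $\int_0^\varphi\sin^{d-1}s\,ds$. With $t=\psi/\varphi\ge1$, concavity of the sine gives
\[
\int_0^\psi\sin^{d-1}s\,ds=t\int_0^\varphi\sin^{d-1}(ts)\,ds\le t^d\int_0^\varphi\sin^{d-1}s\,ds.
\]

(ii) Take independent random variables $g,W,\Theta$, where $g$ is standard Gaussian in $\R^d$, $W$ is exponential with mean $1$, and $\Theta$ is uniform on $[0,2\pi]$. The vector $(g,\sqrt{2W}\cos\Theta)$ is standard Gaussian in $\R^{d+1}$, so its direction is uniform on $\Sp^d$. With $Z=|g|^2/(2\cos^2\Theta)$, this direction lies in $B(u,\varphi)\cup B(-u,\varphi)$ exactly when $W\ge Z\cot^2\varphi$. Thus
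\[
2V(\varphi)=\mathbb E\,e^{-Z\cot^2\varphi},
\]
and likewise for $\psi$. Since $\cot^2\psi=a\cot^2\varphi$ and $0<a\le1$, the claim is Jensen's inequality for $x\mapsto x^a$.
\end{proof}

\subsection{Dispersion and covering}

A set is a $\varphi$-net if and only if it meets every cap of radius $\varphi$, and in that case it meets every larger cap too. Therefore
\begin{equation}\label{eq:dictionary}
\begin{aligned}
N(\varphi)\le n&\quad\Longrightarrow\quad\disp_{\cC}(n,d)\le V(\varphi),\\
N(\varphi)>n&\quad\Longrightarrow\quad\disp_{\cC}(n,d)\ge V(\varphi).
\end{aligned}
\end{equation}

\section{The limit via random rotations}\label{sec:limit}

\begin{proof}[Proof of Lemma~\ref{lem:onecap}]
Suppose that the caps $B(p_i,\varphi)$, $1\le i\le k$, cover $B(u,\alpha)$. Let $G_1,G_2,\dots$ be independent uniformly distributed rotations. Keep the point $G_jp_i$ if
\[
\varrho(G_jp_i,G_lu)>\alpha-\varphi\qquad\text{for all }l<j.
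\]
Given $G_j$, these are $j-1$ independent events, each of probability $1-V(\alpha-\varphi)$. So the expected number of kept points, counted with multiplicity, is
\[
k\sum_{j\ge1}\big(1-V(\alpha-\varphi)\big)^{j-1}=\frac{k}{V(\alpha-\varphi)}.
\]
Almost surely the points $G_ju$ are dense in $\Sp^d$. Fix an outcome for which they are dense and at most $k/V(\alpha-\varphi)$ points are kept.

Given $x\in\Sp^d$, let $j$ be the first index with $x\in B(G_ju,\alpha)$, and choose $i$ with $\varrho(x,G_jp_i)\le\varphi$. For $l<j$ we have $\varrho(x,G_lu)>\alpha$, so $G_jp_i$ is kept, by the triangle inequality. Hence the kept points form a $\varphi$-net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
It suffices to show that
\begin{equation}\label{eq:goal}
\lim_{\varphi\to0}N(\varphi)V(\varphi)=\vartheta_d.
\end{equation}
Indeed, fix $t>0$ and, for $n>t$, define $\varphi_n$ by $V(\varphi_n)=t/n$. Then \eqref{eq:goal} gives $N(\varphi_n)/n\to\vartheta_d/t$. By \eqref{eq:dictionary}, for large $n$ the product $n\cdot\disp_{\cC}(n,d)$ is at most $t$ if $t>\vartheta_d$, and at least $t$ if $t<\vartheta_d$.

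\medskip\noindent
\emph{Upper estimate.} Take a covering of $\R^d$ by unit balls with density $\theta<\infty$, and let $k(R)$ be the number of its balls that meet $B^d(0,R)$. These balls lie in $B^d(0,R+2)$, so $k(R)\le(\theta+o(1))R^d$ as $R\to\infty$.

The exponential map $E\colon\R^d\to\Sp^d$ is given by $E(tv)=(v\sin t,\cos t)$ for $t\ge0$ and $|v|=1$. It does not increase distances, because its derivative preserves radial lengths and multiplies lengths in the orthogonal directions by $|\sin t|/t\le1$. Fix $R>1$ and let $\varphi\le\pi/R$. The map $x\mapsto E(\varphi x)$ sends $B^d(0,R)$ onto $B(u,R\varphi)$ and each unit ball into a cap of radius $\varphi$. So $k(R)$ such caps cover $B(u,R\varphi)$. By Lemma~\ref{lem:onecap} and \eqref{eq:small},
\[
\limsup_{\varphi\to0}N(\varphi)V(\varphi)\le\lim_{\varphi\to0}\frac{k(R)\,V(\varphi)}{V((R-1)\varphi)}=\frac{k(R)}{(R-1)^d}.
\]
Letting $R\to\infty$ and taking the infimum over coverings bounds the upper limit by $\vartheta_d$.

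\medskip\noindent
\emph{Lower estimate.} Fix $R>0$, let $\varphi$ be small, and put $U=U((R+1)\varphi)$. Let $P$ be a $\varphi$-net with $N(\varphi)$ points. A random rotation of $P$ has on average $N(\varphi)\sigma(U)$ points in $U$, so we may assume that $|P\cap U|\le N(\varphi)\sigma(U)$.

Every point of $U(R\varphi)$ is within distance $\varphi$ of some $p\in P$. For small $\varphi$ this $p$ lies in the upper hemisphere. Since the orthogonal projection to $\R^d$ does not increase distances, $p$ lies in $U$, and the Euclidean balls of radius $\varphi$ around the projections of $P\cap U$ cover $[-R\varphi,R\varphi]^d$. Dilate these balls by $1/\varphi$ and translate them by all vectors of $2R\mathbb Z^d$. The result is a periodic covering of $\R^d$ by unit balls, of density at most $|P\cap U|\,\kappa_d/(2R)^d$. By \eqref{eq:theta} and \eqref{eq:small}, as $\varphi\to0$,
\[
\vartheta_d\le\frac{N(\varphi)\,\sigma(U)\,\kappa_d}{(2R)^d}=N(\varphi)V(\varphi)\Big(\Big(1+\frac1R\Big)^d+o(1)\Big).
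\]
Letting $\varphi\to0$ and then $R\to\infty$ completes the proof of \eqref{eq:goal}.
\end{proof}

\section{A dispersion bound via coarse nets}\label{sec:lnln}

Covering an $\eta$-net by caps of radius $\varphi$ gives a covering of the sphere with radius $\varphi+\eta$. The next lemma replaces this sum by the hypotenuse of a right spherical triangle with legs $\varphi$ and $\eta$.

\begin{lemma}\label{lem:coarse}
Let $\varphi,\eta,\psi\in(0,\pi/2)$ satisfy $\cos\psi=\cos\varphi\cos\eta$. Then, for every integer $m\ge1$,
\[
N(\psi)\le m+4^d\,e^{-mV(\varphi)/4}\,N(\eta).
\]
\end{lemma}

\begin{proof}
Put $\eps=V(\varphi)$ and let $X_1,\dots,X_m$ be independent uniform points of $\Sp^d$. Fix $y\in\Sp^d$, write $\bar z$ for the orthogonal projection of $z$ onto $y^\perp$, and let $J=\{i\colon X_i\in B(y,\varphi)\}$. Call $y$ \emph{good} if $0\in\conv\{\bar X_i\colon i\in J\}$, and \emph{bad} otherwise.

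If $y$ is good and $x\in B(y,\eta)$, then $\langle\bar x,\bar X_i\rangle\ge0$ for some $i\in J$, and so
\[
\langle x,X_i\rangle=\langle x,y\rangle\langle X_i,y\rangle+\langle\bar x,\bar X_i\rangle\ge\cos\eta\cos\varphi=\cos\psi.
\]
Since also $\eta\le\psi$, the points $X_i$ together with the bad points of a fixed smallest $\eta$-net form a $\psi$-net. Taking the expectation of its size, we see that it remains to prove $\mathbb P[y\text{ is bad}]\le4^de^{-m\eps/4}$.

For $I\subset\{1,\dots,m\}$ let $w_I$ be the point of $\conv\{\bar X_i\colon i\in I\}$ nearest to the origin, with $w_\emptyset=0$. By symmetry about the axis through $y$, the set
\[
H_I=\{z\in B(y,\varphi)\colon\langle\bar z,w_I\rangle\le0\}
\]
has measure at least $\eps/2$. Let $A_I$ be the event that $X_i\in B(y,\varphi)$ for all $i\in I$ and $X_j\notin H_I$ for all $j\notin I$. Conditioning on $(X_i)_{i\in I}$ gives $\mathbb P[A_I]\le\eps^{|I|}(1-\eps/2)^{m-|I|}$.

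If $y$ is bad, then $A_I$ occurs for some $I$ with $|I|\le d$. For $J=\emptyset$ take $I=\emptyset$. Otherwise $w_J\ne0$, and the nearest point property gives $\langle\bar X_j,w_J\rangle\ge|w_J|^2>0$ for all $j\in J$. Thus $w_J$ is a convex combination of those $\bar X_j$ for which equality holds, and they lie in an affine space of dimension $d-1$. By Carath\'eodory's theorem, at most $d$ of them suffice. Their index set $I$ satisfies $w_I=w_J$, so $A_I$ occurs. Consequently,
\begin{align*}
\mathbb P[y\text{ is bad}]
&\le\sum_{|I|\le d}\eps^{|I|}\Big(1-\frac\eps2\Big)^{m-|I|}
\le4^d\sum_{I}\Big(\frac\eps4\Big)^{|I|}\Big(1-\frac\eps2\Big)^{m-|I|}\\
&=4^d\Big(1-\frac\eps4\Big)^m\le4^de^{-m\eps/4}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lnln}]
The second inequality follows from $\ln\ln(2n/d)\ge\ln\ln4>0.32$. For the first, put
\[
\ell=\ln\frac{2n}{d}>1,\qquad\eps=\frac{2d(\ln\ell+6)}{n}.
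\]
We must show that $\disp_{\cC}(n,d)\le e\eps$, and this is trivial if $\eps\ge1/2$. Otherwise define $\varphi,\eta,\psi\in(0,\pi/2)$ by
\[
V(\varphi)=\eps,\qquad\tan\eta=\frac{\sin\varphi}{\sqrt\ell},\qquad\cos\psi=\cos\varphi\cos\eta.
\]
By \eqref{eq:dictionary}, it is enough to check that $V(\psi)\le e\eps$ and $N(\psi)\le n$.

The identity $1+\tan^2\psi=(1+\tan^2\varphi)(1+\tan^2\eta)$ gives $\tan^2\psi=(1+1/\ell)\tan^2\varphi$. Since $2\eps\ge d/(2n)=e^{-\ell}$, Lemma~\ref{lem:volume}(ii) yields
\[
2V(\psi)\le(2\eps)^{1-\frac1{\ell+1}}\le2e\eps.
\]

Next, $\eta<\pi/4$, so $\eta\ge\frac\pi4\tan\eta\ge\varphi/(2\sqrt\ell)$, where we used $\sin\varphi\ge2\varphi/\pi$. A maximal set of points with mutual distances greater than $\eta$ is an $\eta$-net, and the caps of radius $\eta/2$ around its points are disjoint. Hence, by Lemma~\ref{lem:volume}(i),
\[
N(\eta)\le\frac1{V(\eta/2)}\le\frac{1}{V\big(\varphi/(4\sqrt\ell)\big)}\le\frac{(4\sqrt\ell)^d}{\eps}.
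\]
Apply Lemma~\ref{lem:coarse} with $m=\lceil\frac{4d}{\eps}\ln(16\sqrt\ell)\rceil$. Since $4\ln16<11.1$ and $1+\eps<3/2\le3d/4$, we obtain
\[
N(\psi)\le m+\frac1\eps\le\frac{2d\ln\ell+4d\ln16+\eps+1}{\eps}\le\frac{2d\ln\ell+12d}{\eps}=n.\qedhere
\]
\end{proof}

\end{document}
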